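\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\title{Tight Convergence Orders of the Proximal Point Algorithm\\ in Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The last subgradient produced by the proximal point algorithm with step lengths $\alpha_i$ has Euclidean norm at most $R/\sum_i\alpha_i$, where $R$ is the initial distance to a minimizer.
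We determine, up to an absolute constant, what becomes of this bound when the subgradient and the distance are measured in another norm on $\R^n$ in which the proximal mappings are nonexpansive.
If that norm is within a factor $D$ of the Euclidean one, the bound grows only by a factor $O(1+\log D)$.
If the proximal mappings are nonexpansive in the maximum norm, as in dual methods for network flow and optimal transport, the factor is $O(\sqrt{1+\log n})$ in $\ell_1$ and $\ell_\infty$. It is $O(\sqrt{\max\{p,p/(p-1)\}})$ in $\ell_p$ for $1<p<\infty$, whatever the dimension.
The bounds hold for arbitrary positive step lengths and nonsmooth convex functions, and none of these orders can be improved.
They follow from a theorem that transfers an estimate for linear time-varying systems to the nonlinear algorithm.

\bigskip
\noindent\textbf{Keywords:} proximal point algorithm, subgradient norm, non-Euclidean norm, tight convergence order, analytic semigroup.
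\end{abstract}

\section{Introduction}

Let $\mathcal F_{0,\infty}(\R^n)$ be the set of closed proper convex functions on $\R^n$. We study the problem
\begin{equation}
\min_{x\in\R^n} f(x),
\end{equation}
where $f\in\mathcal F_{0,\infty}(\R^n)$ has a minimizer $x_*$. For $\alpha>0$, write
\[
J_\alpha x=\prox_{\alpha f}(x)=\argmin_{y\in\R^n}\Bigl\{\alpha f(y)+\frac12\|y-x\|_2^2\Bigr\}.
\]
The proximal point algorithm (PPA) of Martinet \cite{Mar70} and Rockafellar \cite{Roc76a} is given in Algorithm~\ref{alg}. Its optimality condition says that $g_i\in\partial f(x_i)$.

\begin{algorithm}[h]
\caption{Proximal point algorithm (PPA)}\label{alg}
\SetKwInOut{Input}{input}
\Input{$f\in\mathcal F_{0,\infty}(\R^n)$, $x_0\in\R^n$, and step lengths $\alpha_1,\dots,\alpha_N>0$.}
\For{$i=1:N$}{$x_i=J_{\alpha_i}x_{i-1}$,\qquad $g_i=(x_{i-1}-x_i)/\alpha_i$.}
\end{algorithm}

\subsection{Convergence in the Euclidean norm and in other norms}

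The decay of $\|g_N\|_2$ was studied by Br\'ezis and Lions \cite{BL78} and G\"uler \cite{Gul91}, following the work of Br\'ezis \cite{Bre71} on gradient flows.
Taylor, Hendrickx and Glineur \cite{THG17} conjectured the exact worst case, and Gu and Yang proved it. A shorter proof has since been found \cite{BUG26}.

\begin{theorem}[\cite{GY23}]\label{thm:GY}
For every $f\in\mathcal F_{0,\infty}(\R^n)$ with a minimizer $x_*$ and all positive step lengths,
\[
\|g_N\|_2\le\frac{\|x_0-x_*\|_2}{\sum_{i=1}^N\alpha_i}.
\]
\end{theorem}
\noindent Equality holds for $n=1$, $f(x)=|x|$ and $x_0=\sum_i\alpha_i$.

In a dual method, $g_N$ is the residual of the primal constraints. One then often wants the largest violation $\|g_N\|_\infty$ or the total violation $\|g_N\|_1$.
Converting Theorem~\ref{thm:GY} to these norms costs a factor $\sqrt n$, and for general $f$ this loss is real. For example, take
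\[
f(x)=\tfrac12\langle v,x\rangle^2,\qquad v=\frac{(\sqrt{n-1},1,\dots,1)}{\sqrt{2(n-1)}},\qquad x_0=(1,\dots,1),\qquad \alpha_1=1.
\]
Then $\|g_1\|_\infty\ge\sqrt{n-1}/4$, although $\|x_0\|_\infty=1$. The function must therefore be compatible with the norm.

\begin{definition}
For a norm $\|\cdot\|_X$ on $\R^n$, let $\mathcal F_X$ be the set of $f\in\mathcal F_{0,\infty}(\R^n)$ such that
\[
\|J_\alpha x-J_\alpha y\|_X\le\|x-y\|_X\qquad\text{for all }\alpha>0\text{ and }x,y\in\R^n.
\]
The norm has \emph{distortion} at most $D$ if $a\|x\|_2\le\|x\|_X\le aD\|x\|_2$ for some $a>0$ and all $x$.
\end{definition}

\noindent For the Euclidean norm, $\mathcal F_X$ is all of $\mathcal F_{0,\infty}(\R^n)$.
The class $\mathcal F_{\ell_\infty}$ contains the nonlinear Dirichlet forms on $n$ points \cite{BC91,CG03,BH22}. It also contains the dual objectives of convex network flow and transport problems; see Subsection~\ref{sec:dual}.

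Three kinds of bounds are classical in non-Euclidean norms.
For averaged nonexpansive iterations in any norm, the residual is $O(N^{-1/2})$ \cite{BB96,CSV14}.
For flows of accretive operators that are homogeneous of a degree other than one, the velocity is $O(1/t)$ \cite{BC81}.
For quadratic $f$, the $O(1/t)$ estimate in $\ell_p$ is Stein's analyticity theorem \cite{Ste70}, whose sharp angle is given in \cite{LP95,Kri11,HKV16}; see \cite{EGH26} for recent quantitative linear results.
None of these gives the rate of Theorem~\ref{thm:GY} for general $f\in\mathcal F_X$.
The Gram matrix formulation behind Theorem~\ref{thm:GY} does not apply either, since it requires an inner product.

\subsection{The contribution and organization of the paper}

Put $p^*=\max\{p,p/(p-1)\}$. Extend $\|\cdot\|_X$ to $\mathbb C^n$ by $\|z\|_X=\sup_{\omega\in\R}\|\operatorname{Re}(e^{i\omega}z)\|_X$, which preserves the operator norms of real matrices.
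For $0<\theta<1$, the complex interpolation norm between $\ell_2$ and $X$ is
\[
\|x\|_{[\theta]}=\inf_{F(\theta)=x}\ \sup_{y\in\R}\ \max\bigl\{\|F(iy)\|_2,\ \|F(1+iy)\|_X\bigr\}.
\]
Here $F$ ranges over the bounded continuous $\mathbb C^n$-valued functions on $0\le\operatorname{Re}\zeta\le1$ that are holomorphic in the interior. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $f\in\mathcal F_X$ with a minimizer $x_*$, every $x_0$ and all positive step lengths,
\begin{equation}\label{eq:main}
\|g_N\|\le C\Lambda\,\frac{\|x_0-x_*\|}{\sum_{i=1}^N\alpha_i}
\end{equation}
in each of the following cases.
\begin{enumerate}[\rm(i)]
\item $X$ has distortion at most $D$, $\|\cdot\|=\|\cdot\|_X$, and $\Lambda=1+\log D$.
\item $X$ is arbitrary, $\|\cdot\|=\|\cdot\|_{[\theta]}$ with $0<\theta<1$, and $\Lambda=1/(1-\theta)$.
\item $X=\ell_\infty$, $\|\cdot\|=\|\cdot\|_p$ with $1<p<\infty$, and $\Lambda=\sqrt{p^*}$.
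\item $X=\ell_\infty$, $\|\cdot\|=\|\cdot\|_p$ with $p\in\{1,\infty\}$, and $\Lambda=\sqrt{1+\log n}$.
\end{enumerate}
There is also an absolute constant $c>0$ such that, in each case and for each value of its parameter ($D$, $\theta$, $p$ or $n$, respectively), some instance violates \eqref{eq:main} with $c$ in place of $C$.
\end{theorem}

Thus the factor $D$ obtained from Theorem~\ref{thm:GY} is replaced by its logarithm, and the bounds in (ii) and (iii) do not depend on the dimension.
Part (ii) is a nonlinear form of Stein's theorem for an arbitrary norm, with no order structure or homogeneity.
To our knowledge, these tight orders have not been established before for nonquadratic functions.

The proof compares the PPA with the gradient flow of a Moreau envelope of $f$, whose velocity obeys a square-root bound in every norm.
The two are close because the derivative of the flow with respect to the smoothing parameter solves a linear equation, to which complex analysis applies.
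One comparison gives only a partial gain. We repeat it on a geometric sequence of scales, with summable losses.

Section~2 introduces the linear problem and estimates its constants. Section~3 contains the comparison estimates. Section~4 proves Theorem~\ref{thm:main} and treats general metrics and dual methods. Section~5 concludes.

\section{The linearized problem and its constants}

\subsection{Reduction to smooth functions}\label{sec:smooth}

Matrix norms below are operator norms. Define
\[
\mathcal H_X=\bigl\{H\in\mathbb S^n_+:\ \|e^{-tH}\|_X\le1\text{ for all }t\ge0\bigr\}.
\]
By the Lie product formula, $\mathcal H_X$ is a closed convex cone. We use two elementary facts.
\begin{enumerate}[(F1)]
\item If $\|e^{-tH}\|\le1$ for all $t\ge0$ in some norm, then $\|(I+\alpha H)^{-1}\|\le1$ for $\alpha>0$. Indeed, $(I+\alpha H)^{-1}=\int_0^\infty e^{-s}e^{-s\alpha H}\,ds$.
\item If $0\preceq M\preceq I$ and $\|M\|_X\le1$, then $I-M\in\mathcal H_X$. Indeed, $\|e^{-t(I-M)}\|_X\le e^{-t}e^{t\|M\|_X}$.
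\end{enumerate}

Let $f\in\mathcal F_X$. Its Moreau envelope $f_\varepsilon$ has the Lipschitz gradient $(I-J_\varepsilon)/\varepsilon$, which vanishes at $x_*$. By (F2), $\nabla^2f_\varepsilon\in\mathcal H_X$ almost everywhere.
Convolve $f_\varepsilon$ with a smooth compactly supported probability density, and subtract a linear function so that $x_*$ remains a minimizer. The resulting function is $C^\infty$, and its Hessian is bounded and lies in $\mathcal H_X$.

As the support of the density shrinks to the origin, the gradients converge uniformly to $\nabla f_\varepsilon$, so the proximal mappings converge. As $\varepsilon\downarrow0$,
\[
\prox_{\alpha f_\varepsilon}=\frac{\varepsilon I+\alpha J_{\alpha+\varepsilon}}{\alpha+\varepsilon}\longrightarrow J_\alpha
\]
pointwise. All these mappings are nonexpansive in $\|\cdot\|_2$. Hence, for fixed $x_0$ and fixed step lengths, the iterates and $g_N$ converge in both limits.
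It therefore suffices to prove \eqref{eq:main} under the assumption
\begin{equation}\label{eq:smooth}
f\in C^\infty(\R^n),\qquad \nabla^2f\text{ is bounded and takes values in }\mathcal H_X,\qquad \nabla f(x_*)=0.
\end{equation}

\subsection{The linear constants}

For a continuous path $H:[0,t]\to\mathcal H_X$ and $z\in\mathbb C$, let $P_z$ solve
\begin{equation}\label{eq:P}
\dot P_z(s)=-zH(s)P_z(s),\qquad P_z(0)=I.
\end{equation}
The matrix $P_z(t)$ is an entire function of $z$. It is a limit of products of matrices $e^{-zH'}$ with $H'\in\mathcal H_X$, so it is a contraction in every norm in which all these factors are contractions. In particular,
\begin{equation}\label{eq:two}
\|P_z(t)\|_X\le1\quad(z>0),\qquad \|P_z(t)\|_2\le1\quad(\operatorname{Re}z\ge0).
\end{equation}

\begin{definition}\label{def:L}
A number $L\ge1$ is a \emph{linear constant} of the pair $(X,\|\cdot\|)$ if, for all $t>0$ and all continuous $H:[0,t]\to\mathcal H_X$,
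\[
\|P_1(t)\|\le1\qquad\text{and}\qquad \bigl\|\partial_zP_z(t)|_{z=1}\bigr\|\le L.
\]
\end{definition}
\noindent For a constant path, the second quantity is $\|tHe^{-tH}\|$. This is the worst-case constant for the gradient flow of $\frac12\langle x,Hx\rangle$ with $x_*=0$.
The next result applies the classical complex-time argument of Stein \cite{Ste70} to \eqref{eq:P}.

\begin{proposition}\label{prop:L}
In cases {\rm(i)}, {\rm(ii)} and {\rm(iii)} of Theorem~\ref{thm:main}, the numbers $2(1+\log D)$, $1/(1-\theta)$ and $\sqrt{p^*}$, respectively, are linear constants.
\end{proposition}

\begin{proof}
(i) Let $v$ and $\ell$ be real unit vectors for $\|\cdot\|_X$ and its dual norm, and put $\psi(\zeta)=\ell^TP_{e^\zeta}(t)v$.
Since $\|\ell\|_2\|v\|_2\le D$, \eqref{eq:two} gives $|\psi|\le1$ on $\R$ and $|\psi|\le D$ on the strip $|\operatorname{Im}\zeta|\le\pi/2$.
The three lines theorem yields $|\psi(\zeta)|\le D^{2|\operatorname{Im}\zeta|/\pi}$ on this strip.
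Thus $|\psi|\le e$ on the disc of radius $\pi/(2+2\log D)$ about $0$. By Cauchy's estimate, $|\psi'(0)|\le(2e/\pi)(1+\log D)\le2(1+\log D)$.

For the other two cases, note that if $\|P_z(t)\|\le1$ for $|\arg z|<\varphi$, then Cauchy's estimate in the variable $\log z$ gives $\|\partial_zP_z(t)|_{z=1}\|\le1/\varphi$.

(ii) Fix $r>0$ and $|\beta|\le\pi/2$, and put $z(\zeta)=re^{i\beta(1-\zeta)}$. Then $\operatorname{Re}z(\zeta)\ge0$ for $0\le\operatorname{Re}\zeta\le1$, and $z(1+iy)>0$.
Replace $F(\zeta)$ by $P_{z(\zeta)}(t)F(\zeta)$ in the definition of $\|\cdot\|_{[\theta]}$. By \eqref{eq:two}, we obtain $\|P_{z(\theta)}(t)\|_{[\theta]}\le1$. So we may take $\varphi=(1-\theta)\pi/2$.

(iii) We use the following theorem. A self-adjoint contraction semigroup on $L^2$ that is contractive on $L^\infty$ extends to a contraction semigroup on complex $L^p$, $1<p<\infty$, in the sector $|\arg z|<\varphi:=\arccos|1-2/p|$.
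This is due to \cite{LP95} for positivity preserving semigroups and to \cite{Kri11} in general; see also \cite{HKV16}.
It applies to $e^{-zH'}$ for every $H'\in\mathcal H_{\ell_\infty}$, and hence bounds $P_z(t)$. Finally, $1/\varphi\le1/\sin\varphi=p/(2\sqrt{p-1})\le\sqrt{p^*}$.
\end{proof}

\section{The comparison estimates}

Throughout this section, \eqref{eq:smooth} holds, $L$ is a linear constant of $(X,\|\cdot\|)$, and $A=\nabla f$.
We have $Ax-Ay=\bar H(x-y)$, where $\bar H\in\mathcal H_X$ is the mean of the Hessian over the segment from $y$ to $x$. Definition~\ref{def:L} and (F1) give
\begin{equation}\label{eq:accr}
\|x-y\|\le\|x-y+\alpha(Ax-Ay)\|,\qquad\alpha>0.
\end{equation}
So $J_\alpha$ is nonexpansive in $\|\cdot\|$. Put $A_0=A$ and $A_\mu=(I-J_\mu)/\mu=AJ_\mu$ for $\mu>0$. Since $y=J_\mu(y+\mu Ay)$, we have
\begin{equation}\label{eq:mono}
\|A_\mu y\|=\|AJ_\mu y\|\le\|Ay\|.
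\end{equation}
In particular, $\|g_i\|=\|Ax_i\|$ is nonincreasing along the PPA.

Progress will be measured by the distance to the set of points with small gradient,
\[
K_\lambda(x)=\min\{\|x-y\|:\ \|Ay\|\le\lambda\},\qquad\lambda\ge0.
\]
This is a variant of the $K$-functional of interpolation theory. It satisfies $K_0(x)\le\|x-x_*\|$. By \eqref{eq:mono} and nonexpansiveness,
\begin{equation}\label{eq:Kmono}
K_\lambda(J_\alpha x)\le K_\lambda(x).
\end{equation}
For $\mu\ge0$, let $u_\mu$ be the solution of
\[
\dot u_\mu=-A_\mu u_\mu,\qquad u_\mu(0)=x_0.
\]
Thus $u_0$ is the gradient flow of $f$, and $u_\mu$ is that of the Moreau envelope $f_\mu$.

\subsection{Proximal sequences}

Part (a) of the next lemma is Kobayashi's inequality \cite{Kob75}. Part (b) and Lemma~\ref{lem:flow} adapt the comparison method of Baillon and Bruck \cite{BB96}, in the probabilistic form of \cite{CSV14}. We need the additional parameter $\lambda$, with coefficient exactly one.

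\begin{lemma}\label{lem:ppa}
Consider $m\ge1$ steps of the PPA, and put $t=\sum_{i=1}^m\alpha_i$ and $\sigma=(\sum_{i=1}^m\alpha_i^2)^{1/2}$. Then
\begin{enumerate}[\rm(a)]
\item $\|x_m-u_0(t)\|\le\sigma\|Ax_0\|$;
\item $\|g_m\|\le\lambda+2K_\lambda(x_0)/\sigma$ for every $\lambda\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\{x_j'\}$ be a second PPA sequence from $x_0$, with step lengths $\beta_j$, and put $\rho_{k,j}=\|x_k-x_j'\|$. Inequality \eqref{eq:accr} with $\alpha=\alpha_k\beta_j/(\alpha_k+\beta_j)$ gives
\begin{equation}\label{eq:rec}
\rho_{k,j}\le\frac{\beta_j}{\alpha_k+\beta_j}\,\rho_{k-1,j}+\frac{\alpha_k}{\alpha_k+\beta_j}\,\rho_{k,j-1},\qquad k,j\ge1.
\end{equation}
Let $\xi_i,\xi_i'$ be independent exponential variables of mean one. Put $S_k=\sum_{i\le k}\alpha_i\xi_i$ and $S_j'=\sum_{i\le j}\beta_i\xi_i'$.
The law of $\beta\xi'-\alpha\xi$ is the mixture of the laws of $\beta\xi'$ and $-\alpha\xi$ with weights $\beta/(\alpha+\beta)$ and $\alpha/(\alpha+\beta)$.
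Hence, for any Borel function $\Phi$ of at most linear growth,
\[
\phi_{k,j}=\E\,\Phi(S_j'-S_k)
\]
satisfies \eqref{eq:rec} with equality.

(a) Take $\Phi(r)=\|Ax_0\|\,|r|$. By \eqref{eq:mono}, $\rho_{k,j}\le\phi_{k,j}$ when $k=0$ or $j=0$. By induction this holds for all $k,j$.
With $j$ equal steps of length $t/j$, the Cauchy--Schwarz inequality gives $\rho_{m,j}\le\|Ax_0\|(\sigma^2+t^2/j)^{1/2}$. Now let $j\to\infty$, so that $x_j'\to u_0(t)$.

(b) Let $\kappa=K_\lambda(x_0)$ be attained at $y$. Take $\beta_i=\alpha_i$ and $\Phi(r)=\lambda r+2\kappa\sign r$, where $\sign0=0$. By symmetry, $\phi_{k,k}=0=\rho_{k,k}$.
If $\{y_j\}$ is the PPA sequence from $y$ with the same step lengths, then for $j\ge1$,
\[
\rho_{0,j}\le\|x_0-y\|+\|y-y_j\|+\|y_j-x_j\|\le2\kappa+\lambda\sum_{i\le j}\alpha_i=\phi_{0,j}.
\]
Induction on $k+j$ gives $\rho_{k,j}\le\phi_{k,j}$ for all $k\le j$. With $Z=S_{m-1}'-S_{m-1}$, the case $(k,j)=(m-1,m)$ reads
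\[
\alpha_m\|g_m\|\le\lambda\alpha_m+2\kappa\,\E\sign(Z+\alpha_m\xi_m').
\]
As $Z$ is symmetric, the expectation equals $\mathbb P(|Z|<\alpha_m\xi_m')=\E e^{-|Z|/\alpha_m}$. By Fourier inversion,
\[
\E e^{-|Z|/\alpha_m}=\frac{\alpha_m}{\pi}\int_\R\prod_{i=1}^m\frac{1}{1+\alpha_i^2\omega^2}\,d\omega
\le\frac{\alpha_m}{\pi}\int_\R\frac{d\omega}{1+\sigma^2\omega^2}=\frac{\alpha_m}{\sigma}.\qedhere
\]
\end{proof}

\subsection{Regularized flows}

\begin{lemma}\label{lem:flow}
For $\mu,t>0$ and $\lambda\ge0$,
\[
\|A_\mu u_\mu(t)\|\le\lambda+\frac{2K_\lambda(x_0)}{\sqrt{\mu t}}.
\]
\end{lemma}

\begin{proof}
Put $J=J_\mu$ and $v(s)=u_\mu(\mu s)$, so that $\dot v=Jv-v$.
Let $\kappa=K_\lambda(x_0)$ be attained at $y$, and put $\eta=\mu\lambda$. By \eqref{eq:mono}, $\|Jv-y\|\le\|v-y\|+\eta$. Gronwall's inequality then gives $\|v(b)-y\|\le\kappa+\eta b$, and so
\[
\|Jv(b)-x_0\|\le2\kappa+\eta(b+1).
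\]
For $0\le s\le r$, variation of constants gives
\[
v(r)-v(s)=\int_s^re^{b-r}\bigl(Jv(b)-v(s)\bigr)\,db,\qquad
v(s)=e^{-s}x_0+\int_0^se^{a-s}Jv(a)\,da.
\]
Substitute the second formula into the integral in the first. Then $\rho(s,r)=\|v(r)-v(s)\|$ satisfies
\begin{equation}\label{eq:volt}
\rho(s,r)\le\int_s^re^{b-r}\Bigl[e^{-s}\bigl(2\kappa+\eta(b+1)\bigr)+\int_0^se^{a-s}\rho(a,b)\,da\Bigr]db.
\end{equation}

Let $\Pi,\Pi'$ be independent Poisson processes of rate one. Put $\Phi(k)=\eta k+2\kappa\sign k$ and $\phi(s,r)=\E\,\Phi(\Pi_r'-\Pi_s)$. Then $\phi(s,s)=0$.
Since $\mathbb P(\Pi_s=k+1)=\int_0^se^{a-s}\,\mathbb P(\Pi_a=k)\,da$ for $k\ge0$, we have
\[
(\partial_r+1)\phi(s,r)=\E\,\Phi(\Pi_r'+1-\Pi_s)
=e^{-s}\bigl(2\kappa+\eta(r+1)\bigr)+\int_0^se^{a-s}\phi(a,r)\,da.
\]
So $\phi$ satisfies \eqref{eq:volt} with equality. On a triangle $0\le s\le r\le r_0$, the maximum $M$ of $(\rho-\phi)_+$ therefore obeys $M\le(1-e^{-r_0})M$. Hence $\rho\le\phi$.

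Divide by $r-s$ and let $r\downarrow s$. With $W=\Pi_s'-\Pi_s$, we get
\[
\|\dot v(s)\|\le\E\bigl[\Phi(W+1)-\Phi(W)\bigr]=\eta+2\kappa\,\mathbb P(W\in\{-1,0\}).
\]
Using $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$, we have for every integer $k$
\[
\mathbb P(W=k)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2s(1-\cos\omega)}\,d\omega\le\frac{\sqrt\pi}{4\sqrt s}\le\frac1{2\sqrt s}.
\]
Thus $\|\dot v(s)\|\le\eta+2\kappa/\sqrt s$. Set $s=t/\mu$ and divide by $\mu$.
\end{proof}

The next lemma is the only place where the derivative bound in Definition~\ref{def:L} is used. It is related to the first-order error estimates for gradient flows in Hilbert spaces \cite{Rul96,NSV00}.

\begin{lemma}\label{lem:close}
For $\mu,t\ge0$,
\[
\|A_\mu u_\mu(t)\|\le\|Ax_0\|\qquad\text{and}\qquad\|u_\mu(t)-u_0(t)\|\le L\mu\|Ax_0\|.
\]
\end{lemma}

\begin{proof}
We have $A_\mu x=A(x-\mu A_\mu x)$. By the implicit function theorem, $A_\mu x$ is smooth in $(\mu,x)$ for $\mu\ge0$. With $H=\nabla^2f(x-\mu A_\mu x)$, differentiation gives
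\[
\partial_xA_\mu x=(I+\mu H)^{-1}H=:H_\mu(x),\qquad\partial_\mu A_\mu x=-H_\mu(x)A_\mu x.
\]
For $\mu>0$ we have $\mu H_\mu(x)=I-(I+\mu H)^{-1}$, so $H_\mu(x)\in\mathcal H_X$ by (F1) and (F2). For $\mu=0$ this holds by \eqref{eq:smooth}.

Fix $\mu$, and put $H(s)=H_\mu(u_\mu(s))$, $w=A_\mu u_\mu$ and $d=\partial_\mu u_\mu$. Then
\[
\dot w=-H(s)w,\qquad\dot d=-H(s)d+H(s)w,\qquad d(0)=0.
\]
Comparing with \eqref{eq:P} and its derivative in $z$, we find
\[
w(t)=P_1(t)A_\mu x_0,\qquad d(t)=-\partial_zP_z(t)|_{z=1}\,A_\mu x_0.
\]
By \eqref{eq:mono}, $\|w(t)\|\le\|Ax_0\|$ and $\|d(t)\|\le L\|Ax_0\|$. Integrating in $\mu$ finishes the proof.
\end{proof}

Together, these estimates show that a long run of short steps halves $K_\lambda$ at the price of a small increase in $\lambda$.

\begin{lemma}\label{lem:half}
Let $t$ and $\sigma$ be as in Lemma~\ref{lem:ppa}. Let $\lambda\ge0$ and $G,\kappa,\delta>0$. If
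\[
\|Ax_0\|\le G,\qquad K_\lambda(x_0)\le\kappa,\qquad\sigma\le\frac{\kappa}{4G},\qquad t\ge\frac{32LG\kappa}{\delta^2},
\]
then $K_{\lambda+\delta}(x_m)\le\kappa/2$.
\end{lemma}

\begin{proof}
Take $\mu=\kappa/(8LG)$ and $y=J_\mu u_\mu(t)$. By Lemma~\ref{lem:flow},
\[
\|Ay\|=\|A_\mu u_\mu(t)\|\le\lambda+\sqrt{32LG\kappa/t}\le\lambda+\delta.
\]
By Lemma~\ref{lem:ppa}(a), Lemma~\ref{lem:close} and $L\ge1$,
\begin{align*}
\|x_m-y\|&\le\|x_m-u_0(t)\|+\|u_0(t)-u_\mu(t)\|+\mu\|A_\mu u_\mu(t)\|\\
&\le G(\sigma+L\mu+\mu)\le\kappa/2.\qedhere
\end{align*}
\end{proof}

\section{Proof of the main theorem}

\subsection{The upper bounds}

We keep the assumptions of Section~3. Put $R=\|x_0-x_*\|$ and $t_k=\sum_{i\le k}\alpha_i$. Our aim is to bound $t_N\|g_N\|$.
By truncating the run, we may assume that $k=N$ maximizes $t_k\|g_k\|$ over $1\le k\le N$. We may also assume that $\gamma:=\|g_N\|>0$, which forces $R>0$.

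Let $s$ be the first index with $t_s>t_N/2$; this is the separator of \cite{GY23}. Maximality and \eqref{eq:mono} give
\begin{equation}\label{eq:band}
\gamma\le\|g_k\|\le2\gamma,\qquad s\le k\le N.
\end{equation}
All iterates lie within distance $R$ of $x_*$, so $\alpha_s\gamma\le\|x_{s-1}-x_s\|\le2R$. Consequently,
\begin{equation}\label{eq:tail}
\frac{t_N}{2}\le t_N-t_{s-1}\le\frac{2R}{\gamma}+(t_N-t_s).
\end{equation}

It remains to bound $t_N-t_s$. For $j\ge0$, set
\[
\kappa_j=2^{-j}R,\qquad\delta_j=\frac{\gamma}{10}\Bigl(\frac45\Bigr)^j,\qquad\lambda_j=\sum_{i<j}\delta_i\le\frac\gamma2,
\]
and
\[
\tau_j=\frac{64L\gamma\kappa_j}{\delta_j^2}=\frac{6400LR}{\gamma}\Bigl(\frac{25}{32}\Bigr)^j.
\]
We construct indices $s=k_0<k_1<\cdots\le N$ such that
\begin{equation}\label{eq:inv}
K_{\lambda_j}(x_{k_j})\le\kappa_j.
\end{equation}
This holds for $j=0$. Suppose that it holds for some $j$. If $k_j<N$, apply Lemma~\ref{lem:ppa}(b) to all the steps after $k_j$. Since $\gamma-\lambda_j\ge\gamma/2$, we obtain
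\begin{equation}\label{eq:noise}
\sum_{i=k_j+1}^N\alpha_i^2\le\frac{16\kappa_j^2}{\gamma^2}.
\end{equation}
This is trivially true if $k_j=N$.

Divide the steps after $k_j$ into consecutive blocks, closing a block as soon as the sum of its step lengths reaches $\tau_j$. By \eqref{eq:noise}, each closed block has total length between $\tau_j$ and $\tau_j+4\kappa_j/\gamma$. There are two cases.

\medskip
\noindent (a) Fewer than $1024$ blocks are closed. Then we stop, and
\[
t_N-t_{k_j}\le1024(\tau_j+4\kappa_j/\gamma).
\]

\noindent (b) At least $1024$ blocks are closed. By \eqref{eq:noise}, in one of the first $1024$ blocks the squared step lengths sum to at most $\kappa_j^2/(64\gamma^2)$.
At the starting point $x$ of that block, $\|Ax\|\le2\gamma$ by \eqref{eq:band}, and $K_{\lambda_j}(x)\le\kappa_j$ by \eqref{eq:Kmono}.
So Lemma~\ref{lem:half} applies to the block with $G=2\gamma$, $\kappa=\kappa_j$ and $\delta=\delta_j$.
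Let $k_{j+1}$ be the last index of the block. Then \eqref{eq:inv} holds for $j+1$, and
\[
t_{k_{j+1}}-t_{k_j}\le1024(\tau_j+4\kappa_j/\gamma).
\]

The indices increase strictly, so case (a) eventually occurs. Summing over $j$ gives
\[
t_N-t_s\le1024\sum_{j\ge0}\Bigl(\tau_j+\frac{4\kappa_j}{\gamma}\Bigr)\le1024\,(29258L+8)\,\frac R\gamma.
\]
With \eqref{eq:tail} and $L\ge1$, this yields $t_N\gamma\le6\cdot10^7LR$. In view of Subsection~\ref{sec:smooth}, we have proved the following transfer theorem.

\begin{theorem}\label{thm:transfer}
Let $\|\cdot\|_X$ and $\|\cdot\|$ be norms on $\R^n$, and let $L$ be a linear constant of $(X,\|\cdot\|)$. For every $f\in\mathcal F_X$ with a minimizer $x_*$, every $x_0$ and all positive step lengths,
\[
\|g_N\|\le C_0L\,\frac{\|x_0-x_*\|}{\sum_{i=1}^N\alpha_i},\qquad C_0=6\cdot10^7.
\]
\end{theorem}

Proposition~\ref{prop:L} now gives the bounds (i)--(iii) of Theorem~\ref{thm:main}.
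For (iv), let $q=2+\log n$ and $q'=q/(q-1)$. Since $n^{1/q}\le e$,
\[
\|x\|_\infty\le\|x\|_q\le e\|x\|_\infty,\qquad\|x\|_{q'}\le\|x\|_1\le e\|x\|_{q'}.
\]
So (iv) follows from (iii) with $p=q$ and $p=q'$.

\subsection{Tightness}

Let $H\in\mathcal H_X$, $f(x)=\frac12\langle x,Hx\rangle$ and $x_*=0$. Then $f\in\mathcal F_X$ by (F1). With $N$ steps of length $t/N$,
\[
g_N=H(I+tH/N)^{-N}x_0\longrightarrow He^{-tH}x_0\qquad(N\to\infty).
\]
It thus suffices to bound $\|tHe^{-tH}\|$ from below by an absolute multiple of $\Lambda$. We take $t=\log2$ throughout.
The cases $D<3$ in (i) and $n=1$ in (iv) are covered by the example after Theorem~\ref{thm:GY}.

\medskip
\noindent\emph{Case} (i). Let $D\ge3$, and let $m$ be the largest integer not divisible by $3$ with $3^m\le D$. Then $m\ge\frac12\log_3D$.
Let $T_m(r)=\sum_{j=0}^mc_jr^j$ be the Chebyshev polynomial. Its recurrence gives $S:=\sum_j|c_j|\le3^m\le D$. On $\R^{m+1}$, set
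\[
H=\operatorname{diag}(0,1,\dots,m),\qquad v_j=\sqrt{|c_j|},\qquad(x_0)_j=\sign(c_j)\sqrt{|c_j|},
\]
and
\[
\|x\|_X=\max\Bigl\{\|x\|_2,\ \sqrt S\,\sup_{r\ge0}|\langle v,e^{-rH}x\rangle|\Bigr\}.
\]
Then $\|x\|_2\le\|x\|_X\le D\|x\|_2$ and $H\in\mathcal H_X$. Since $\langle v,e^{-rH}x_0\rangle=T_m(e^{-r})$, we have $\|x_0\|_X=\sqrt S$.
Moreover, $|T_m'(1/2)|=m|\sin(m\pi/3)|/\sin(\pi/3)=m$. Hence
\[
\|tHe^{-tH}\|_X\ge t\,|\langle v,He^{-tH}x_0\rangle|=\frac{m\log2}{2}\ge\frac{\log D}{7}.
\]

\noindent\emph{Case} (ii). Use the same example with $D=3^{1/(1-\theta)}$. For real $x$, a constant function $F$ gives $\|x\|_{[\theta]}\le\|x\|_X$. The three lines theorem gives $\|x\|_X\le D^{1-\theta}\|x\|_{[\theta]}=3\|x\|_{[\theta]}$.
Therefore $\|tHe^{-tH}\|_{[\theta]}\ge1/(21(1-\theta))$.

\medskip
\noindent\emph{Cases} (iii) \emph{and} (iv). Let $H$ be one half of the graph Laplacian of the cube $\{0,1\}^d$, so that $H\in\mathcal H_{\ell_\infty}$.
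The column of $e^{-tH}$ indexed by the origin is the law of $d$ independent Bernoulli variables with mean $b=(1-e^{-t})/2$.
At $t=\log2$ we have $b=\dot b=1/4$. Differentiating this column in $t$ gives
\[
\|He^{-tH}\|_1\ge\frac{\dot b}{b(1-b)}\,\E|Z|=\frac43\,\E|Z|,
\]
where $Z$ is a centered binomial variable with parameters $d$ and $1/4$.
Here $\E Z^2=3d/16$ and $\E Z^4\le3(\E Z^2)^2$. H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt d/4$.
Since $H$ is symmetric,
\[
\|tHe^{-tH}\|_\infty=\|tHe^{-tH}\|_1\ge\sqrt d/5.
\]
For (iv), take $d=\lfloor\log_2n\rfloor$ and pad $H$ with zeros.
For (iii), take $d=\lfloor p^*\rfloor$. Comparing $\ell_p$ with $\ell_\infty$ if $p\ge2$, and with $\ell_1$ if $p<2$, gives
\[
\|tHe^{-tH}\|_p\ge2^{-d/p^*}\sqrt d/5\ge\sqrt{p^*}/15.
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{General metrics and dual methods}\label{sec:dual}

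As in \cite{GY23}, the proximal mapping may be defined with $\|x\|_B=\langle Bx,x\rangle^{1/2}$, where $B$ is symmetric positive definite. Then $g_N=B(x_{N-1}-x_N)/\alpha_N$. The substitution $\tilde x=B^{1/2}x$ reduces this algorithm to Algorithm~\ref{alg}, which gives the following.

\begin{corollary}
Let $f\in\mathcal F_{0,\infty}(\R^n)$ have a minimizer $x_*$. Suppose that its proximal mappings in the metric $B$ are nonexpansive in $\|\cdot\|_X$, and that $a\|x\|_B\le\|x\|_X\le aD\|x\|_B$ for some $a>0$ and all $x$. Then
\[
\|B^{-1}g_N\|_X\le C(1+\log D)\,\frac{\|x_0-x_*\|_X}{\sum_{i=1}^N\alpha_i}.
\]
\end{corollary}

Next, consider the problem
\begin{equation}\label{eq:net}
\min_z\ \sum_e\psi_e(z_e)\qquad\text{subject to}\qquad Mz=h\in\R^n.
\end{equation}
Assume that each $\psi_e$ is closed, proper and convex, and that each column of $M$ has at most two nonzero entries, all equal to $\pm1$. This covers convex cost network flows, discrete optimal transport with or without entropic regularization, and fractional matchings.
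The augmented Lagrangian method with penalties $\alpha_i$ is the PPA applied to
\[
f(x)=\langle h,x\rangle+\sum_e\psi_e^*\bigl(-(M^Tx)_e\bigr),
\]
and its primal iterates satisfy $g_i=h-Mz_i$; see \cite{Roc76b}.

A standard truncation argument (cf.\ \cite{BC91,BH22}) shows that $f\in\mathcal F_{\ell_\infty}$ whenever $f$ is proper.
Let $u=J_\alpha x$, $v=J_\alpha y$ and $r=\|x-y\|_\infty$. Put $w=u-v$ and $b_i=\sign(w_i)(|w_i|-r)_+$.
Each $b_i$ lies between $0$ and $w_i$, and each $b_i\pm b_j$ lies between $0$ and $w_i\pm w_j$. Convexity of each term of $f$ therefore gives $f(u-b)+f(v+b)\le f(u)+f(v)$.
The subgradient inequalities at $u$ and $v$ now yield
\[
0\le\langle x-y-w,b\rangle\le-\|b\|_2^2.
\]
Hence $b=0$, that is, $\|u-v\|_\infty\le r$. Theorem~\ref{thm:main}(iv) thus applies.

\begin{corollary}
Under these assumptions on \eqref{eq:net}, suppose that the dual problem has a solution $x_*$ with finite value, and that the augmented Lagrangian subproblems are solved exactly. Then, for all positive penalties and $p\in\{1,\infty\}$,
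\[
\|Mz_N-h\|_p\le C\sqrt{1+\log n}\ \frac{\|x_0-x_*\|_p}{\sum_{i=1}^N\alpha_i}.
\]
\end{corollary}

\section{Concluding remarks}

The rate $1/\sum_i\alpha_i$ of the PPA persists in every norm on $\R^n$ in which the proximal mappings are nonexpansive, with a loss that is only logarithmic in the distortion.
In all four cases of Theorem~\ref{thm:main}, quadratic functions with short equal steps already attain the worst order. Nonlinearity, nonsmoothness and irregular step lengths together cost at most an absolute factor.

Tightness here refers to the order of the bounds. The constant $C_0$ has not been optimized, and the argument does not recover the constant one of Theorem~\ref{thm:GY}.
The exact worst-case constant in $\ell_p$ for $p\ne2$ remains to be found.

\end{document}
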